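# The Square-Root Law of Memory in Single-Trial Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Every non-Markovian policy has a Markovian projection, which induces the same state-action distribution at every step. Mutti, De Santi and Restelli (2022) showed that memory nevertheless matters for the entropy of the states visited in a single trial. We ask how much of this entropy the projection loses. Let $V$ measure the total dependence of a policy's actions on its history. We prove that the projection loses at most $\log(1+O(\sqrt V))$ and gains at most $2\log(1+O(\sqrt V))$. The constants do not depend on the states, the actions or the horizon, and both bounds are tight at every scale of $V$. In particular, the worst-case loss over a horizon $T$ is $\frac12\log T\pm O(1)$. If the projection keeps a sliding window of $w$ states, the worst-case loss is $\min\{\frac12\log T,\log(T/w)\}\pm O(1)$, so windows shorter than $\sqrt T$ do not help. Discarding part of the window lowers the worst-case loss to the optimal $\frac12\log(T/w)\pm O(1)$.

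## 1. Introduction

Maximum state entropy exploration seeks a policy whose visits are spread evenly over the environment (Hazan et al., 2019). Mutti et al. (2022) separate two readings of this goal. If visits are averaged over infinitely many trials, memory is useless: one can average the action probabilities over all the histories that end in a given state, and no state distribution changes. If entropy is computed within each trial, memory can be strictly useful. Their analysis attributes this advantage to the variance of the action across those same histories.

This suggests a question that, to our knowledge, has not been asked. *How much single-trial entropy does the averaging remove, as a function of how much the policy depends on its history?* The averaged policy, which we call the *projection*, also has a practical meaning. It is what maximum-likelihood behavior cloning returns when it has unlimited demonstrations and sees only the current state and time.

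As an illustration, place an agent at a random point of a ring with $T$ states. It flips one coin and then walks in that direction, collecting entropy $\log T$. Its position says nothing about the coin, so its projection is a simple random walk, which visits about $\sqrt T$ states. The loss is about $\frac12\log T$. One might expect a larger loss in environments with one-way passages, traps or noise. We prove that the ring is the worst case, up to an additive constant.

The paper proceeds as follows. Section 3 bounds the effect of the projection in terms of the amount of non-Markovianity alone. Section 4 gives matching examples, including one in which every optimal policy has a poor projection. Section 5 treats finite-length histories, one of the relaxations proposed by Mutti et al., and finds a threshold at window length $\sqrt T$. Section 6 discusses the scope of the results. Related work is in Appendix A, and Appendix B completes the proofs.

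## 2. Preliminaries

Logarithms are natural, $H$ is the Shannon entropy, and time runs from $1$ to $T$.

**Controlled Markov Process.** A controlled Markov process (CMP) has finite state and action spaces $\mathcal S,\mathcal A$, a transition kernel and an initial distribution. A policy $\pi$ maps each history $h_t=(s_1,a_1,\dots,s_t)$ to a distribution over actions. It is *Markovian* if it depends only on $(t,s_t)$. In a *free* CMP, $\mathcal A=\mathcal S$ and action $a$ leads to state $a$. Every law on state sequences is induced by a policy in a free CMP.

**Single-Trial Entropy.** The objective of Mutti et al. (2022) is
$$\mathcal E(\pi)=\mathbb E^\pi\big[H(d_h)\big],\qquad d_h(s)=\frac1T\sum_{t=1}^T\mathbf 1\{s_t=s\}.$$

**Summaries and Projections.** A *summary* is a sequence of statistics $z_t=z_t(h_t)$ such that $z_t$ determines $s_t$, and $z_{t+1}$ is a function of $(t,z_t,a_t,s_{t+1})$. The basic case is $z_t=s_t$. Sliding windows are summaries, as is the current state paired with an eligibility trace or a recurrent hidden state. The *projection* of $\pi$ and its *gap* are
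$$\bar\pi_t(a\mid z)=\Pr{}^\pi(a_t=a\mid z_t=z),\qquad G=\mathcal E(\pi)-\mathcal E(\bar\pi).$$

Under $\bar\pi$ the sequence $(z_t)$ is a Markov chain, and each pair $(z_t,z_{t+1})$ has the same law as under $\pi$. This follows by the induction of Derman and Strauch (1966): if the laws of $z_t$ agree, so do those of $(z_t,a_t)$, and hence those of $(z_t,z_{t+1})$.

**Amount of Non-Markovianity.** Let $D(p,q)=\frac12\sum_a (p_a-q_a)^2/(p_a+q_a)$ be the Le Cam divergence, with $0/0=0$. We set
$$V=\sum_{t<T}\mathbb E^\pi\, D\big(\pi(\cdot\mid h_t),\,\bar\pi_t(\cdot\mid z_t)\big).$$
Since $D\le1$ and $D(p,q)\le\sum_a(\sqrt{p_a}-\sqrt{q_a})^2\le \mathrm{KL}(p\|q)$, we have
$$V\le T,\qquad V\le I:=\sum_{t<T} I(a_t;h_t\mid z_t).\tag{1}$$
The sum of conditional mutual informations $I$ is the excess log-loss of $\bar\pi$ as a predictor of $\pi$.

For deterministic $\pi$, the quantity $V$ is comparable to the total of the variances studied by Mutti et al.:
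$$W/2\le V\le W,\qquad W:=\sum_{t<T}\sum_a\mathbb E^\pi\operatorname{Var}\big[\pi(a\mid h_t)\,\big|\,z_t\big].\tag{2}$$
Indeed, with $r=\bar\pi_t(a_t\mid z_t)$, step $t$ contributes $\mathbb E\frac{1-r}{1+r}$ to $V$ and $\mathbb E(1-r)$ to $W$.

## 3. Upper Bounds: Memory Buys a Square Root

The following theorem is our main result.

**Theorem 3.1 (Square-Root Law).** *For every CMP, horizon, policy and summary,*
$$-2\log\big(1+6\sqrt V\big)\;\le\; G\;\le\;\log\big(1+110\sqrt V\big).$$
*Moreover, $|G|\le4\sqrt V$.*

**Corollary 3.2.** *In every CMP:*

1. *Every policy has $G\le\frac12\log T+5$.*
2. *A gap $G\ge g>0$ requires $I\ge\big((e^g-1)/110\big)^2$.*
3. *If $W$ is computed for a deterministic optimal policy with $z_t=s_t$, the best Markovian policy has regret at most $\log(1+110\sqrt W)$.*

The corollary follows from (1) and (2). For comparison, Pinsker's inequality gives $|G|\le\sqrt{I/2}\,\log\min\{|\mathcal S|,T\}$, which grows with the size of the problem and says nothing once $I\ge2$. Theorem 3.1 removes the dependence on size and makes the dependence on $I$ logarithmic. If $e^{\mathcal E}$ is read as an effective number of visited states, beating the projection by a large factor $R$ requires $\Omega(R^2)$ nats of information from the past.

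The same method applies to the probability of reaching a goal, for which a union bound gives only a factor $T$.

**Theorem 3.3 (Reachability).** *Let $p$ and $\bar p$ be the probabilities that $\pi$ and $\bar\pi$ visit a given set of states. Then $p\le(2+\sqrt{8T})\,\bar p$. The order $\sqrt T$ is optimal.*

By summation, the same factor holds for the expected number of distinct states and for every weighted coverage function.

### 3.1 Gap Analysis

We prove Theorem 3.1 in a more general setting, which Section 5 will need. Let $(z_t)_{t\le T}$ be any finite-valued process with law $P$, and let $s_t$ be a function of $(t,z_t)$. Write
$$p_t=P(z_{t+1}=\cdot\mid z_1,\dots,z_t),\qquad \bar p_t=P(z_{t+1}=\cdot\mid z_t),\qquad V_0=\sum_{t<T}\mathbb E\,D(p_t,\bar p_t).$$
Let $\bar P$ be the Markov chain with kernels $\bar p_t$ and the same initial law, and put $G=\mathbb E H(d_h)-\bar{\mathbb E}H(d_h)$. Functions of $(z_t,z_{t+1})$ have the same expectation under $P$ and $\bar P$.

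We prove the bounds with $V_0$ in place of $V$. This suffices because $V_0\le V$ for a summary. To see this, apply the data-processing inequality for the $f$-divergence $D$ to the kernel from $a_t$ to $z_{t+1}$, which depends only on $(t,z_t)$. Then average over $h_t$ given $z_1,\dots,z_t$, using convexity of $D$.

The first step expresses the gap through a real past and a projected future. Draw $\tau$ uniformly from $\{1,\dots,T\}$, an independent $u$ uniformly from $(0,1)$, and a prefix $z_1,\dots,z_\tau$ from $P$. Then draw two independent continuations from $\bar P$, started at $(\tau,z_\tau)$. Define
$$\alpha=u+\#\{i<\tau:s_i=s_\tau\},\qquad \beta=1-u+\#\{i>\tau:s_i=s_\tau\},$$
where $\beta$ uses the first continuation. Define $\beta'$ in the same way from the second, with the same $u$.

We write $\mathbf E$ for expectation in this experiment, and $\bar{\mathbf E}$ when the prefix is drawn from $\bar P$ instead. The pair $(\beta,\beta')$ has the same law in both experiments. Throughout, $q=4-2\log2<2.62$.

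**Lemma 3.4.** *We have*
$$G=\mathbf E\log\frac\beta\alpha,\qquad\mathbf E\log\frac{(\beta+\beta')^2}{\beta\beta'}\le q.$$

*Proof.* Fix a full state sequence and compute both $\alpha$ and $\beta$ from it. Given that $s_\tau$ is a state visited $M$ times, $\alpha$ is uniform on $(0,M)$ and $\beta=M-\alpha$. So $\log\alpha$ and $\log\beta$ both have conditional mean $\log M-1$, and overall mean $\log T-1-H(d_h)$. Applying this to $\alpha$ under $P$ and to $\beta$ under $\bar P$ gives the identity.

For the inequality, Frullani's integral gives
$$\rho(x,y):=\log\frac{(x+y)^2}{4xy}=\int_0^\infty(e^{-\theta x}-e^{-\theta y})^2\,\frac{d\theta}\theta .$$
Given $\tau$, $u$ and the prefix, the functions $f=e^{-\theta\beta}-e^{-\theta\alpha}$ and $f'=e^{-\theta\beta'}-e^{-\theta\alpha}$ are i.i.d. in $L^2(d\theta/\theta)$. The conditional mean of $\|f-f'\|^2$ is therefore at most twice that of $\|f\|^2$. Under $\bar{\mathbf E}$, the prefix and the first continuation form one trajectory of $\bar P$, so $\alpha/(\alpha+\beta)$ is uniform on $(0,1)$. Hence
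$$\mathbf E\rho(\beta,\beta')=\bar{\mathbf E}\rho(\beta,\beta')\le2\bar{\mathbf E}\rho(\alpha,\beta)=2\int_0^1\log\frac1{4x(1-x)}\,dx=4-4\log2 .$$
Adding $\log4$ finishes the proof. ∎

Next, we embed visit counts in the Hilbert space $\mathbb H=L^2(\mathcal S\times(0,\infty))$, with counting measure on $\mathcal S$ and measure $d\theta/\theta^2$ on $(0,\infty)$. For $x\in\mathbb R_{\ge0}^{\mathcal S}$, let $\Phi(x)(s,\theta)=1-e^{-\theta x(s)}$. Writing $1-e^{-\theta a}=\theta\int_0^ae^{-\theta r}dr$ gives $\langle\Phi(x),\Phi(y)\rangle=\sum_sK(x(s),y(s))$, where
$$K(a,b)=\int_0^a\!\!\int_0^b\frac{dr'\,dr}{r+r'}=(a+b)\log(a+b)-a\log a-b\log b .$$
In particular,
$$\partial_aK(a,b)=\log(1+b/a),\qquad \|\Phi(x)\|^2=2\log2\,\|x\|_1.\tag{3}$$

Let $x_t$ be the vector of visit counts at times $1,\dots,t$, and let $y_t$ be that at times $t+1,\dots,T$. Define the forecasts and their revisions by
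$$\psi_t=\bar{\mathbb E}[\Phi(y_t)\mid z_t],\qquad\psi_t^+=\bar{\mathbb E}[\Phi(y_{t-1})\mid z_t],\qquad\xi_t=\psi^+_{t+1}-\psi_t .$$
The forecasts are fixed functions of $(t,z_t)$, which we also evaluate along trajectories of $P$. They satisfy $0\le\psi_t\le\psi_t^+\le1$ pointwise, and $\psi_T=0$. The Markov property gives $\bar{\mathbb E}[\xi_t\mid z_t]=0$.

A single forecast can have squared norm of order $T$. The next lemma shows that all the revisions together have that same order.

**Lemma 3.5.** *We have*
$$\sum_{t<T}\mathbb E\|\xi_t\|^2\;\le\;\sum_{t\le T}\mathbb E\big[\|\psi_t^+\|^2-\|\psi_t\|^2\big]\;\le\; qT .$$

*Proof.* Every term can be computed under $\bar P$. There, orthogonality gives $\bar{\mathbb E}\|\xi_t\|^2=\bar{\mathbb E}\|\psi_{t+1}^+\|^2-\bar{\mathbb E}\|\psi_t\|^2$. Summing and using $\psi_T=0$ proves the first inequality.

Let $m,m'$ count the visits to $s_t$ after time $t$ in two independent continuations. The forecasts $\psi_t^+$ and $\psi_t$ differ only at the state $s_t$. So $\|\psi_t^+\|^2-\|\psi_t\|^2$ is the conditional mean of
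$$K(m+1,m'+1)-K(m,m')=\int_0^1\log\frac{(b+b')^2}{bb'}\,du,$$
where $b=m+1-u$, $b'=m'+1-u$, and we used (3). The middle sum thus equals $T\,\mathbf E\log\frac{(\beta+\beta')^2}{\beta\beta'}$, and Lemma 3.4 applies. ∎

Under $P$, the history can bias a revision. The amount of non-Markovianity limits this bias.

**Lemma 3.6.** *Let $\kappa>0$, and let $g_t\in\mathbb H$ be a function of $z_1,\dots,z_t$ with $\|g_t\|^2\le2\kappa T\log2$. Then*
$$\Big|\sum_{t<T}\mathbb E\langle g_t,\xi_t\rangle\Big|\le4T\sqrt{\kappa V_0}.$$

*Proof.* Write $\xi_t(z)$ for the revision when $z_{t+1}=z$. It is centered under $\bar p_t$, so
$$\big\|\mathbb E[\xi_t\mid z_1,\dots,z_t]\big\|\le\sum_z|p_t(z)-\bar p_t(z)|\,\|\xi_t(z)\|\le\sqrt{2D(p_t,\bar p_t)}\,\Big(\sum_z(p_t+\bar p_t)(z)\,\|\xi_t(z)\|^2\Big)^{1/2}.$$
The last sum has expectation $2\mathbb E\|\xi_t\|^2$. By Cauchy–Schwarz and Lemma 3.5, the left side, summed over $t$, has expectation at most $\sqrt{2V_0}\sqrt{2qT}$. Multiply by the bound on $\|g_t\|$ and use $2q\log2<4$. ∎

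*Proof Sketch of Theorem 3.1.* Any potential $J(x,\psi)$ that vanishes when $x=0$ or $\psi=0$ satisfies the telescoping identity
$$\sum_{t\le T}\big[J(x_t,\psi_t)-J(x_{t-1},\psi_t^+)\big]=-\sum_{t<T}\big[J(x_t,\psi_t+\xi_t)-J(x_t,\psi_t)\big].\tag{4}$$
The left side records visits passing from the future into the past, and Lemma 3.4 relates it to $G$. Lemma 3.6 controls the right side. The potential $\langle\Phi(\kappa x),\psi\rangle$ yields the lower bound on $G$, and $\langle\Phi(\kappa x),\psi^2\rangle$ yields the upper bound. Squaring the forecast makes the estimate of the right side independent of $\kappa$, which produces the square root. Appendix B.1 gives the full computation.

## 4. Lower Bounds: The Exponents Are Exact

Theorem 3.1 is asymmetric. For large $V$, memory can raise the entropy by about $\frac12\log V$ and lower it by about $\log V$. Both extremes occur.

**Theorem 4.1 (Tightness).** *There is an absolute constant $c>0$ with the following property. For all $T\ge3$ and $0<v\le T$, there are policies $\pi_+,\pi_-$ in free CMPs that, for $z_t=s_t$, have $V\le v$ and*
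$$G(\pi_+)\ge\log(1+c\sqrt v),\qquad G(\pi_-)\le-2\log(1+c\sqrt v).$$

*Proof Sketch.* For small $v$, one slightly biased choice between two rooms gives either sign. For large $v$, the policy $\pi_+$ walks slowly around a ring of $\lfloor v\rfloor$ states. The policy $\pi_-$ alternates between two random states, so its projection draws a fresh state at each switch. See Appendix B.2.

The worst-case loss persists when the projected policy is optimal.

**Theorem 4.2 (Projecting an Optimal Policy).** *For every $T\ge5$ there is a CMP in which every optimal policy $\pi$ has $\mathcal E(\pi)=\log T$ and, for $z_t=s_t$, $\mathcal E(\bar\pi)\le\frac12\log T+2$. In the same CMP, some Markovian policy has regret $(\log2)/(2T)$.*

*Proof Sketch.* Attach entrances and exits to the ring so that the wrong direction risks one repeated state at the last step. This small incentive forces the direction to depend on the random entrance. See Appendix B.2.

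The variance argument in Section 4.1 of Mutti et al. (2022) treats an optimal Markovian policy as the average of an optimal non-Markovian one over histories. Theorem 4.2 shows that these two policies can be far apart, and our proofs do not use that argument. Corollary 3.2(3) shows that the variances, summed over time, do bound the regret from above.

## 5. Finite Windows: More History Can Hurt

The *window summary* of length $w$ is $z_t=(s_{t-w+1},a_{t-w+1},\dots,s_t)$, or the whole history if $t\le w$. A window of length two already fixes the ring example. Nevertheless, the worst case does not improve until $w$ exceeds $\sqrt T$.

**Theorem 5.1 (Sliding Windows).** *Let $1\le w\le T$ and $\Lambda=\min\{\frac12\log T,\log(T/w)\}$. For the window summary, the supremum of $G$ over all CMPs and policies lies in $[\Lambda-5,\Lambda+5]$.*

*Proof Sketch.* The upper bound combines Theorem 3.1 with the fact that each stretch of $w$ states keeps its law. For the lower bound, we encode the position on a ring in the sum of marks carried by the last $w$ states. The window then reveals the current position but, on at least half of the ring, hides the previous one. The projected position again diffuses. See Appendix B.3.

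It is better to forget in blocks. For $w\ge2$, let $B_0=s_1$, and group the pairs $(a_{t-1},s_t)$, $2\le t\le T$, into consecutive blocks $B_1,B_2,\dots$ of length $\lfloor w/2\rfloor$. The last block may be shorter. The *block summary* consists of the last completed block and everything after it. It is a function of the time and the window of length $w$.

**Theorem 5.2 (Block Windows).** *Let $2\le w\le T$. For the block summary, every policy in every CMP has*
$$G\le\tfrac12\log(T/w)+6.$$
*Conversely, there are a CMP and a policy with $G\ge\frac12\log(T/w)-3$ for every summary that is a function of the time and the window.*

*Proof Sketch.* Apply the process version of Theorem 3.1 to whole blocks, so that only block boundaries contribute to $V_0$. For the converse, walk around a ring and pause for at least $w$ steps at each state. See Appendix B.3.

Take $w=\lceil\sqrt T\rceil$ and the hard instance of Theorem 5.1, whose entropy is $\log T-O(1)$. The window projection retains at most $\frac12\log T+O(1)$, while the block projection retains at least $\frac34\log T-O(1)$. Yet the window projection sees more of the history and predicts the actions at least as well in log-loss.

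## 6. Discussion and Conclusion

We have determined, up to absolute constants, how much single-trial entropy a given amount of history dependence can add to or remove from the projected policy. We close with the scope of this law.

**Compact Representations.** Theorem 3.1 covers the eligibility traces and recurrent states suggested by Mutti et al. (2022). If the best predictor based on such a summary has excess log-loss $I$, executing it loses at most $\log(1+110\sqrt I)$. This concerns the exact projection. Estimation error is a separate matter.

**Optimal and Stationary Policies.** Our tightness results concern the projection. We do not claim that Corollary 3.2(3) is tight for the best Markovian policy. Our projections depend on time, and we prove nothing about stationary ones.

**Other Entropies.** Section 3.1 only requires $s_t$ to be a function of $(t,z_t)$. The same bounds therefore hold for the entropy of any feature of the state, such as a discretization.

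## References

- Derman, C. and Strauch, R. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 1966.
- Fuglede, B. and Topsøe, F. Jensen–Shannon divergence and Hilbert space embedding. *ISIT*, 2004.
- Hazan, E., Kakade, S., Singh, K. and Van Soest, A. Provably efficient maximum entropy exploration. *ICML*, 2019.
- Jain, A. K., Lehnert, L., Rish, I. and Berseth, G. Maximum state entropy exploration using predecessor and successor representations. arXiv:2306.14808, 2023.
- Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- Laroche, R., Tachet des Combes, R. and Buckman, J. Non-Markovian policies occupancy measures. arXiv:2205.13950, 2022.
- Lazzati, F., Stachowicz, K., Chen, W., Metelli, A. M., Wagenmaker, A. and Levine, S. Why does action chunking improve behavioral cloning performance in robotic control? arXiv:2608.02547, 2026.
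- Mertens, J.-F. and Zamir, S. The maximal variation of a bounded martingale. *Israel Journal of Mathematics*, 1977.
- Mutti, M., De Santi, R. and Restelli, M. The importance of non-Markovianity in maximum state entropy exploration. *ICML*, 2022. arXiv:2202.03060.
- Park, S. and Levine, S. Behavioral cloning mystery. arXiv:2610.07056, 2026.
- Prajapat, M., Mutný, M., Zeilinger, M. and Krause, A. Submodular reinforcement learning. arXiv:2307.13372, 2023.
- Rohwedder, L. and Zenklusen, R. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539, 2026.
- Touchette, H. and Lloyd, S. Information-theoretic limits of control. *Physical Review Letters*, 2000.
- Wang, R., Zhang, H., Chaplot, D. S., Garagić, D. and Salakhutdinov, R. Planning with submodular objective functions. arXiv:2010.11863, 2020.

## A. Related Work

The objective, the use of action variance to measure non-Markovianity, and the proposal of finite windows come from Mutti et al. (2022). The projection goes back to Derman and Strauch (1966). Laroche et al. (2022) develop its stationary analogue on general spaces. At the level of trajectories they prove absolute continuity, of which Theorem 3.3 is a quantitative counterpart for reachability events and the time-dependent projection.

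Lazzati et al. (2026, Appendix C) use a corridor in which cloning a persistent demonstrator produces a random walk, and observe that action chunks lengthen its steps. Our ring is a variant of that example. What we add is that no environment is substantially worse. Park and Levine (2026) report experiments in which history conditioning lowers the cloning loss and harms performance. Section 5 proves a separation of this kind for entropy, without claiming to explain their experiments.

For submodular objectives, Wang et al. (2020) obtain an approximation factor linear in $T$, and Prajapat et al. (2023) compare policy classes. Rohwedder and Zenklusen (2026) obtain factors $O(T^\varepsilon)$ and $O(\log T)$ with policies that remember selected past states. With one level of recursion, their rounding is a Markov chain with prescribed consecutive marginals, and its guarantee is linear in $T$. For coverage functions, Theorem 3.3 gives the optimal order $\sqrt T$ when such a chain is compared with any process having those marginals. These multiplicative guarantees do not yield our additive bounds on entropy.

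Several proof ingredients are borrowed:

- The kernel $K$ belongs to the known Hilbert geometry of the Jensen–Shannon divergence (Fuglede and Topsøe, 2004).
- Jain et al. (2023) combine past visits with a forecast of future visits in an exploration algorithm.
- Identity (4) is a performance-difference argument in the style of Kakade and Langford (2002).
- Bounding the variation of a martingale through its squared increments is classical (see Mertens and Zamir, 1977).
- The encoding in Theorem 5.1 is additive secret sharing.

Finally, bounding the benefit of a controller by the information it uses is in the spirit of Touchette and Lloyd (2000), who study one-step entropy reduction by feedback.

## B. Missing Proofs

The examples use three standard facts.

- **(F1)** $\mathcal E(\pi)\le\log\mathbb E^\pi[\text{number of distinct states}]$, by Jensen's inequality.
- **(F2)** $\mathcal E(\pi)\ge-\log\mathbb E^\pi\sum_sd_h(s)^2$, also by Jensen's inequality.
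- **(F3)** A simple random walk of at most $N\ge1$ steps on a cycle visits at most $5\sqrt N$ sites in expectation. Indeed, its lift $(X_j)$ to $\mathbb Z$, started at $0$, visits at most $1+2\max_{j\le N}|X_j|$ sites. Doob's inequality gives $\mathbb E\max_{j\le N}|X_j|\le2\sqrt N$.

### B.1 Proofs of Section 3

**Proof of Theorem 3.1.** We work in the setting of Section 3.1 and write $V$ for $V_0$. At time $t$, let $n$ be the number of earlier visits to $s_t$. Let $m,m'$ be the numbers of later visits in two independent $\bar P$-continuations.

*The linear potential.* Take $J(x,\psi)=\langle\Phi(\kappa x),\psi\rangle$ with $\kappa>0$. The $t$-th term on the left of (4) is the conditional mean of
$$K(\kappa(n+1),m)-K(\kappa n,m+1)=\int_0^1\frac{d}{du}K\big(\kappa(n+u),\,m+1-u\big)\,du .$$
Put $R=\kappa\alpha/\beta$. By (3), the left side of (4) has expectation
$$T\,\mathbf E\big[\kappa\log(1+1/R)-\log(1+R)\big]=-T\,\mathbf E\big[\log R+(1-\kappa)\log(1+1/R)\big].$$
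The right side is $-\sum_{t<T}\langle\Phi(\kappa x_t),\xi_t\rangle$, and $\|\Phi(\kappa x_t)\|^2\le2\kappa T\log2$. Lemmas 3.4 and 3.6 give
$$\big|\log\kappa-G+(1-\kappa)\,\mathbf E\log(1+1/R)\big|\le4\sqrt{\kappa V}.$$
Taking $\kappa=1$ proves $|G|\le4\sqrt V$. For $\kappa\le1$ the last term inside the absolute value is nonnegative, so
$$-G\le\log(1/\kappa)+4\sqrt{\kappa V}.$$
Let $r=2\sqrt V$. If $r\le1$, then $-G\le2r\le2\log(1+er)$. If $r>1$, the choice $\kappa=r^{-2}$ gives $-G\le2\log(er)$. Since $2e<6$, the lower bound on $G$ follows.

*The quadratic potential.* Take $J(x,\psi)=\langle\Phi(\kappa x),\psi^2\rangle$, where products are pointwise. The right side of (4) is
$$-\sum_{t<T}\langle\Phi(\kappa x_t),\,2\psi_t\xi_t+\xi_t^2\rangle\le-2\sum_{t<T}\langle\Phi(\kappa x_t)\psi_t,\,\xi_t\rangle .$$
Since $0\le\Phi\le1$, Jensen's inequality and (3) give $\|\Phi(\kappa x_t)\psi_t\|^2\le\|\psi_t\|^2\le2T\log2$. By Lemma 3.6, the right side of (4) has expectation at most $8T\sqrt V$, whatever the value of $\kappa$.

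The $t$-th term on the left of (4) is $A_t-C_t$, where
$$A_t=\big\langle\Phi(\kappa x_t)-\Phi(\kappa x_{t-1}),(\psi_t^+)^2\big\rangle,\qquad C_t=\big\langle\Phi(\kappa x_t),(\psi_t^+)^2-\psi_t^2\big\rangle .$$
We have $C_t\le\|\psi_t^+\|^2-\|\psi_t\|^2$, so $\sum_t\mathbb EC_t\le qT$ by Lemma 3.5. Therefore
$$\frac1T\sum_t\mathbb EA_t\le8\sqrt V+q.\tag{5}$$

The first factor of $A_t$ vanishes away from the state $s_t$, where it equals $\kappa\theta\int_0^1e^{-\kappa\theta(n+u)}du$. At that state, $(\psi_t^+)^2$ is the conditional mean of $(1-e^{-\theta(m+1)})(1-e^{-\theta(m'+1)})$. Using $m+1\ge\beta$ and $m'+1\ge\beta'$, we get
$$\frac1T\sum_t\mathbb EA_t\ge\kappa\,\mathbf E\int_0^\infty e^{-\kappa\alpha\theta}(1-e^{-\beta\theta})(1-e^{-\beta'\theta})\frac{d\theta}\theta .$$
For $a,b,b'>0$, Frullani's integral gives
$$\int_0^\infty e^{-a\theta}(1-e^{-b\theta})(1-e^{-b'\theta})\frac{d\theta}\theta=\log\frac{(a+b)(a+b')}{a(a+b+b')}\ge\log\frac{bb'}{a(b+b')}.$$
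The inequality holds because $(a+b)(a+b')(b+b')\ge a(b+b')^2+bb'(b+b')\ge bb'(a+b+b')$. Next,
$$\log\frac{\beta\beta'}{\kappa\alpha(\beta+\beta')}=\frac12\log\frac\beta\alpha+\frac12\log\frac{\beta'}\alpha-\log\kappa-\frac12\log\frac{(\beta+\beta')^2}{\beta\beta'} .$$
Lemma 3.4 and (5) now yield, for every $\kappa>0$,
$$\kappa\,(G-\log\kappa-q/2)\le8\sqrt V+q .$$
Choose $\kappa=8\sqrt V+q$. Since $e^{1+q/2}=e^3/2$, we obtain
$$e^G\le\tfrac12e^3\,(8\sqrt V+q).$$
For $V\ge1$ this is at most $107\sqrt V$. For $V\le1$ we use instead $e^G\le e^{4\sqrt V}\le1+(e^4-1)\sqrt V$. In both cases $e^G\le1+110\sqrt V$. ∎

**Proof of Theorem 3.3.** Let $b_t$ indicate that $s_t$ is in the target set. We use scalar versions of the earlier objects:
$$x_t=\max_{i\le t}b_i,\qquad \psi_t=\bar P(b_i=1\text{ for some }i>t\mid z_t),\qquad\psi_t^+=\max\{b_t,\psi_t\},$$
with $x_0=0$ and $\xi_t=\psi_{t+1}^+-\psi_t$. Orthogonality, as in Lemma 3.5, gives
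$$\sum_{t<T}\mathbb E\xi_t^2\le\sum_t\mathbb E\big[(\psi_t^+)^2-\psi_t^2\big]\le2\sum_t\mathbb E\big[b_t(1-\psi_t)\big]=2\bar p .$$
The last equality decomposes according to the last visit to the target under $\bar P$.

Apply (4) with $J(x,\psi)=x\psi^2$. Its $t$-th term on the left is $(x_t-x_{t-1})(\psi_t^+)^2-x_t\big((\psi_t^+)^2-\psi_t^2\big)$. Since $\psi_t^+=1$ at the first visit, the left side has expectation at least $p-2\bar p$. Since $\mathbb E\psi_t^2\le\bar p$, the right side has expectation at most
$$2\sum_{t<T}\mathbb E\,\psi_t|\xi_t|\le2\sqrt{T\bar p}\,\sqrt{2\bar p}.$$
This proves the inequality.

On the ring of Section 1, each state is visited with probability $1$. By (F3) and symmetry, the projection visits it with probability at most $5/\sqrt T$. ∎

### B.2 Proofs of Section 4

**Proof of Theorem 4.1.**

*Two rooms ($v\le400$).* Let $T_1=\lfloor(T-1)/2\rfloor\ge T/4$ and $T_2=T-1-T_1$. There are two room states and a hallway state. The agent spends $T_1$ steps in a uniformly random room, one step in the hallway, and $T_2$ steps in a second room. The second room differs from the first with probability $(1+\varepsilon)/2$, where $|\varepsilon|\le1$.

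The projection picks the second room with a fair coin. Only this decision contributes to $V$, and it contributes at most $\varepsilon^2/2$. Changing rooms adds $K(T_1,T_2)/T$ to the entropy, and $K(T_1,T_2)\ge2T_1\log2$. So $G$ has the sign of $\varepsilon$, and $|G|\ge|\varepsilon|(\log2)/4$. Taking $\varepsilon=\pm\min\{1,\sqrt v\}$ proves both claims for a small enough $c$.

For $v>400$, put $N=\lfloor v\rfloor$. Split time into $N$ intervals of length $\lfloor T/N\rfloor$ or $\lceil T/N\rceil$, hence at most $2T/N$. Both policies below hold their state within each interval, so $V\le N-1$.

*Slow ring.* On interval $j$ the state is $X+\sigma j\in\mathbb Z_N$, where $X$ and the sign $\sigma$ are independent and uniform. These states are distinct, so $\mathcal E(\pi_+)\ge\log(N/2)$. The current state is independent of $\sigma$, so the projection is a simple random walk from one interval to the next. By (F1) and (F3),
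$$e^{G(\pi_+)}\ge\sqrt N/10.\tag{6}$$
This construction and bound are valid for every $3\le N\le T$.

*Alternation.* The intervals alternate between two independent uniform elements of $\mathbb Z_N$, so $\mathcal E(\pi_-)\le\log2$. Under the projection, the intervals carry i.i.d. uniform states. The mean of $\sum_sd_h(s)^2$ is then at most $2/N+1/N$, and (F2) gives $e^{-G(\pi_-)}\ge N/6$.

For $N\ge400$ we have $\sqrt N/10\ge1+\sqrt N/20$ and $N/6\ge(1+\sqrt N/20)^2$. Since $N\ge v/2$, the theorem follows. ∎

**Proof of Theorem 4.2.** Let $n=T-2\ge3$. The states are a ring $\mathbb Z_n$, a door $e_y$ for each $y\in\mathbb Z_n$, and an absorbing state $\bot$. The initial state is a uniformly random door. The transitions are as follows.

- From $e_y$, every action leads to $y+1$ or $y-1$ with equal probability.
- From a ring state $y$, the actions $\pm$ lead to $y\pm1$.
- From a ring state $y$, the action *exit* leads to $e_y$ or $\bot$ with equal probability.

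Write $s_1=e_y$ and $s_2=y+\eta$. A policy has value $\log T$ exactly when it almost surely repeats no state. Exiting at a time $t\le T-2$ risks repeating $\bot$. Such a policy must therefore traverse the whole ring in one direction $\sigma$, and then exit at time $T-1$ from $y+\eta-\sigma$.

If $\sigma=\eta$, the exit repeats $e_y$ with probability $1/2$. If $\sigma=-\eta$, it is taken from $y+2\eta\ne y$, and nothing is repeated. Hence the optimal value is $\log T$, and every optimal policy uses $\sigma=-\eta$.

At each time $2,\dots,T-1$, the state is uniform on the ring and independent of $\eta$. The projection is thus a simple random walk until it exits. It visits at most $2+5\sqrt n\le6\sqrt T$ states in expectation, and (F1) gives the claimed bound.

Finally, consider the Markovian policy that plays $+$ and exits at time $T-1$. It repeats one state with probability $1/4$, at an entropy cost of $(2\log2)/T$. ∎

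### B.3 Proofs of Section 5

**Proof of Theorem 5.1.**

*Upper bound.* Corollary 3.2 gives $G\le\frac12\log T+5$. For the other term, split time into $\lceil T/w\rceil$ intervals of length at most $w$. Let $\lambda_j$ be their relative lengths and $d_j$ their empirical distributions. Then
$$\sum_j\lambda_jH(d_j)\le H(d_h)\le\sum_j\lambda_jH(d_j)+\log\lceil T/w\rceil .$$
Each $d_j$ is a function of one window, so it has the same law under $\pi$ and $\bar\pi$. Hence $G\le\log\lceil T/w\rceil\le\log(T/w)+\log2$.

*Construction.* Let $L=4w$. Divide the ring $\mathbb Z_{L(T+1)}$ into $T+1$ cells of $L$ consecutive positions. A position $p$ has cell $c(p)=\lfloor p/L\rfloor$ and offset $p\bmod L$. Let $p_t=p_0+\sigma t$, with $p_0$ and the sign $\sigma$ independent and uniform.

Draw marks $r_1,\dots,r_{w-1}$ uniformly from $\mathbb Z_L$, independently of each other and of $(p_0,\sigma)$. Define the remaining marks by
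$$r_{t-w+1}+\dots+r_t\equiv p_t\pmod L,\qquad t\ge w.\tag{7}$$
Let $\pi$ generate the states $s_t=(c(p_t),r_t)$ in a free CMP. Actions only name the next state, so a window carries the same information as its $w$ states.

*Entropy of $\pi$.* Given $\sigma$, the marks $r_1,\dots,r_w$ are i.i.d. uniform. Subtracting consecutive instances of (7) gives $r_{t+w}=r_t+\sigma$.

Two distinct times $t,t'$ can share a cell only if $|t-t'|<L$. If such times are congruent modulo $w$, their marks differ by $\pm1$, $\pm2$ or $\pm3$, which is nonzero in $\mathbb Z_L$. Otherwise their marks agree with probability $1/L$. So the expected number of ordered pairs $(t,t')$ with $s_t=s_{t'}$, including $t=t'$, is at most $3T$. By (F2), $\mathcal E(\pi)\ge\log(T/3)$.

*What a window reveals.* For $t\ge w$, the window determines $p_t$: its last state gives the cell and (7) gives the offset.

Given $(p_0,\sigma)$, the marks in the window are uniform among the $L^{w-1}$ vectors with the prescribed sum. This follows by induction on $t$, since the last $w-1$ coordinates of such a vector are i.i.d. uniform. Also, $p_t$ is independent of $\sigma$. The window therefore carries information about $\sigma$ only through its sequence of cells $c(p_t-\sigma i)$, $0\le i<w$.

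Call a position *interior* if its offset lies in $[w-1,L-w]$. At an interior position, both signs give the same constant sequence of cells, so $\sigma$ is uniform given the window. At any other position, exactly one sign gives a constant sequence, so the window determines $\sigma$.

*Entropy of $\bar\pi$.* Under $\bar\pi$, consider the position decoded from the window, from time $w$ on. It moves by $\pm1$. At an interior position, its step is a fair coin independent of the past.

Every pair of consecutive windows that is possible under $\bar\pi$ is also possible under $\pi$. So both windows are compatible with the sign of the step between them. A window at a non-interior position is compatible with only one sign, and there the outgoing step must equal the incoming one. The position therefore crosses each gap between interior positions without turning.

Consequently, the successive interior positions follow a simple random walk of at most $T$ steps on the cycle of interior positions. They form an arc of $R$ such positions, and $\bar{\mathbb E}R\le5\sqrt T$ by (F3).

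Each cell has at least $L/2$ interior positions, so the arc meets at most $2R/L+2$ cells. Every other visited position lies in a gap inside or adjacent to the arc, or in a single gap if $R=0$. This adds at most two cells. Counting $L$ states per cell and the first $w-1$ steps, the number of distinct states is at most $2R+4L+w=2R+17w$. By (F1),
$$G\ge\log\frac{T}{3(10\sqrt T+17w)}\ge\Lambda-\log81>\Lambda-5 .\qquad∎$$

**Proof of Theorem 5.2.** Under the block projection, the chain rule shows that the conditional law of $B_{j+1}$ given the past is $\Pr^\pi(B_{j+1}=\cdot\mid B_j)$.

Let $z'_t$ be the entire block containing $s_t$, including its entries after time $t$. This is not a summary, but it is a finite-valued process, and $s_t$ is a function of $(t,z_t')$. So Section 3.1 applies to it. Its associated Markov chain $\bar P$ is exactly the law of the blocks under the block projection.

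The process $z'_t$ is constant within each block, so only block boundaries contribute to $V_0$. Using $\lfloor w/2\rfloor\ge w/3$, we get
$$V_0\le\Big\lceil\frac{T-1}{\lfloor w/2\rfloor}\Big\rceil\le\frac{4T}w .$$
The process version of Theorem 3.1 gives $G\le\log(1+220\sqrt{T/w})\le\frac12\log(T/w)+6$.

For the converse, let $N=\lfloor T/w\rfloor$. If $N<3$, the claimed bound is negative, and any Markovian policy has $G=0$. Otherwise take the slow ring of Appendix B.2, whose intervals now have length at least $w$.

Within an interval, the action is determined by $(t,s_t)$. At the end of an interval, the window is constant and reveals only $s_t$. Every summary that is a function of the time and the window therefore yields the same simple random walk. By (6) and $N\ge T/(2w)$,
$$G\ge\tfrac12\log N-\log10\ge\tfrac12\log(T/w)-3 .\qquad∎$$
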